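\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Exact P-values for Algebraic Hypotheses on a Gaussian Mean and Asymptotically Standard Normal Tests for Model Selection at Singular Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider arbitrary polynomial restrictions on the mean of a Gaussian vector with known covariance. We construct a randomized p-value which is exactly uniform on the whole null set, singular points included. It is strictly unbiased at every level, and it merges with the Wald p-value where the restrictions become linear. We prove that some similar test has power tending to one if and only if the distance from the mean to the \emph{complex} Zariski closure of the null set tends to infinity. For each fixed hypothesis the randomization can be removed, and the p-value can be taken continuous.
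The results apply to Kullback-Leibler model selection when the difference of the two divergences is a nonconstant analytic function of finitely many means, with uniformly nonsingular covariance and bounded third moments. We obtain a statistic which is asymptotically standard normal uniformly on the null hypothesis, whether or not the usual variance $\xi^2$ vanishes. It has nontrivial power against differences of order $\xi/\sqrt n+1/n$, and its p-value is asymptotically equal to Vuong's when $n\xi^2\to\infty$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider an iid sample from an unknown distribution $F$, and let $F_\theta$ and $F_\gamma$ be the members of two parametric models that are closest to $F$ in Kullback-Leibler divergence. A test for model selection has to decide the sign of
\[
\Delta=\mathcal D_{KL}(F,F_\theta)-\mathcal D_{KL}(F,F_\gamma).
\]
Vuong \cite{Vu} showed that $\sqrt n\,\hat\Delta/\hat\xi$ is asymptotically standard normal when $\Delta=0$, provided that the asymptotic variance $\xi^2$ is positive. Ngom, Djibril Moussa and Nkurunziza \cite{Ng} proposed a statistic of this type based on a bias reduced kernel estimator. Their Theorem 5 assumes $\xi\neq0$, whereas its proof takes $F_\theta=F_\gamma$, which forces $\xi=0$. Both situations belong to the null hypothesis. This raises the question whether one statistic can be standard normal in both, and in all intermediate situations, while keeping its power.

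Shi \cite{Sh} obtained a uniformly valid test by correcting the bias and simulating a least favourable critical value; it is conservative in general. Liao and Shi \cite{LS} recovered a normal limit when the dimension of a model grows. Schennach and Wilhelm \cite{SW} obtained a uniformly normal statistic in fixed dimension, by adding noise which hides differences $\Delta$ of order $1/n$.

The difficulty is that the null set has singular points. Near such a point, the limiting problem is to test a polynomial restriction $P(\mu)=0$ from $X\sim N(\mu,I_k)$. Drton \cite{Dr}, Drton and Xiao \cite{DX} and Dufour et al. \cite{DRZ} described the failure of the likelihood ratio and Wald approximations in such problems. Andrews and Mikusheva \cite{AM} gave conservative critical values based on curvature, and Sturma et al. \cite{SDL} restored a Gaussian limit by randomization. For the special hypothesis $\mu_1\mu_2=0$, tests which are \emph{similar}, that is, which have constant rejection probability on the null set, were studied in \cite{GG,MC}.

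The closest general theory is older. Wijsman \cite{Wi} generated randomized similar tests by applying to a smooth function the differential operator associated with the restriction. Linnik \cite{Li} developed this method using several complex variables. For the Behrens-Fisher problem he showed that nonrandomized similar tests of a regular form do not exist, although measurable ones do. Wijsman's device is our starting point. Applied to a small compactly supported function, it gives a similar test with almost no power. The real problem is to reach high power, at all levels simultaneously, while keeping the test function between $0$ and $1$.

The first purpose of this paper is to solve this problem for all polynomial restrictions on a Gaussian mean with known covariance. Theorem \ref{t1} gives an exact randomized p-value which is strictly unbiased and which reduces to the Wald p-value as the restrictions become linear. Theorem \ref{t2} determines the alternatives against which similar tests can be consistent. They are those which move away from the complex points of the null set, and not only from its real points. Theorem \ref{t3} replaces the randomized p-value, for a fixed hypothesis, by a continuous function of $X$ alone.

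Next, we return to model selection. Theorems \ref{t4} and \ref{t5} answer the question above positively when $\Delta$ is a nonconstant analytic function of finitely many means, under a moment and covariance condition. This covers regular analytic models for grouped data. All these are existence results: the constants are not optimized, and no claim is made about power in small samples.\bigskip

Section 2 recalls the unbiased estimator of a polynomial. The p-value is constructed in Section 3, and its distribution and power are studied in Section 4. Section 5 removes the randomization. Goodness-of-fit and model selection are treated in Section 6. Section 7 contains examples and Section 8 concludes.

\section{A review of the unbiased estimator of a polynomial}

Let $X\sim N(\mu,I_k)$. A known nonsingular covariance reduces to this case by a linear change of variables. We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the standard normal distribution function, and $\br y=(1+|y|^2)^{1/2}$.

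A \emph{system} is a vector $P=(P_1,\dots,P_q)^T$ of real polynomials of degree at most $m$ on $\R^k$ such that $1,P_1,\dots,P_q$ are linearly independent. Every nonempty proper algebraic subset of $\R^k$ is the zero set of a system. In Sections 2 and 3, the constants $C$ and the $O$-terms depend only on $k,q,m$ and on the order of the derivatives involved. In multi-index notation, put
\[
S_P=\sum_{|a|\ge1}\frac{\partial^aP\,(\partial^aP)^T}{a!},\qquad
N_P=\sum_{|a|\ge2}\frac{\partial^aP\,(\partial^aP)^T}{a!},\qquad
r_P=S_P^{-1/2}P,\qquad \varepsilon_P^2=\operatorname{tr}(S_P^{-1}N_P).
\]
The matrix $S_P(x)$ is positive definite at every $x$, and $\varepsilon_P^2\le q$. If $P$ is affine then $\varepsilon_P\equiv0$. Otherwise $\varepsilon_P>0$ everywhere, because some derivative of order at least two is a nonzero constant.

With $\nabla^2$ the Laplacian, define
\[
H=e^{-\nabla^2/2}P=P-\tfrac12\nabla^2P+\cdots .
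\]
The sum is finite and $H$ is again a system. Its first two terms have the form of the bias reduction used in \cite{Ng}. Finally, let $\delta=(\delta_1,\dots,\delta_k)$ be the commuting operators $\delta_i\psi=x_i\psi-\partial_i\psi=-\varphi^{-1}\partial_i(\varphi\psi)$. The following facts are classical. Part (ii) is the Gaussian form of Wijsman's device \cite{Wi}, and part (iii) follows \cite[Lemma 11.1.4]{Ho}.

\begin{prop}\label{p1}
(i) $H(X)$ has mean $P(\mu)$ and covariance $S_P(\mu)$.\\
(ii) If $\psi$ is smooth and has derivatives of polynomial growth, then
\begin{equation}\label{e1}
P_i(\delta)\psi=\sum_a\frac{(-1)^{|a|}}{a!}\,\partial^aH_i\;\partial^a\psi,
\qquad \E_\mu[P_i(\delta)\psi]=P_i(\mu)\,\E_\mu\psi .
\end{equation}
(iii) If a real combination $Q=b^TP$, $b\ne0$, has no zero $z\in\CC^k$ with $|z-\mu|<d$, where $d\ge1$, then $|r_P(\mu)|\ge d/C$.
\end{prop}

\begin{pf}
The Hermite polynomials satisfy $He_a=e^{-\nabla^2/2}x^a=\varphi^{-1}(-\partial)^a\varphi$. Hence $H(\mu+z)=\sum_a\partial^aP(\mu)He_a(z)/a!$, and (i) follows from orthogonality.

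We have $\varphi P_i(\delta)\psi=P_i(-\partial)(\varphi\psi)$. Leibniz' rule gives the first identity in (ii). Integration by parts against $e^{\mu\cdot x-|\mu|^2/2}$ gives the second.

For (iii), let $w\in\CC^k$ with $|w|\le d$. The polynomial $t\mapsto Q(\mu+tw)$ has no root with $|t|<1$, and factorizing it gives $|Q(\mu+w)|\le2^m|Q(\mu)|$. By Cauchy's inequalities, $(b^TS_P(\mu)b)^{1/2}\le C|Q(\mu)|/d$. Since $|Q(\mu)|\le(b^TS_P(\mu)b)^{1/2}|r_P(\mu)|$, the result follows. \qed
\end{pf}

Thus $r_P(\mu)$ is the signal to noise ratio of $H(X)$, and $\varepsilon_P^2(\mu)$ measures the share of its variance that the delta method ignores.

\section{Bandwidth selection for a corrected p-value}

We treat two problems together, indexed by $s$.
\begin{itemize}
\item $s=1$ (signed problem, with $q=1$). Put $\Pi=P$, $p(y)=1-\Phi(y)$ and $\cL_0=y-d/dy$.
\item $s=2$ (unsigned problem, any $q$). Put $\Pi=|P|^2$, $p(y)=\PP(\chi^2_q>|y|^2)$ and $\cL_0=\sum_{i\le q}(y_i-\partial_i)^2$.
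\end{itemize}
From now on $S,N,r,\varepsilon$ without subscript refer to $H$. If $P$ is affine, we take the classical p-value $V_P=p(r)$. Suppose that $P$ is not affine. The idea is to smooth $p(r)$ with a kernel whose positivity leaves room for an exact correction.

Let $\Lambda(t)$ be the distance from $t$ to $2\mathbb Z$. For $0<\rho<1$ and $t,v\in[0,1]$, put
\[
K_\rho(t,v)=1+2\sum_{l\ge1}\rho^l\cos(\pi lt)\cos(\pi lv).
\]
This is the density of $\Lambda(t+Y)$, where $Y$ is a Cauchy variable with scale $\pi^{-1}\log(1/\rho)$. It is an average of two Poisson kernels, so $K_\rho\ge(1-\rho)/2$. For a constant $0<c\le1$ to be fixed below, we select the bandwidth $h=h(x)$ by
\begin{equation}\label{e2}
\kappa=\frac{\varepsilon}{\br r},\qquad \lambda=\log(1+\kappa^{-2}),\qquad
h=(1+c\lambda)^{-1/(6m+2)},\qquad \rho=1-h .
\end{equation}

For a function $g$ on $[0,1]$, define a function $\mathcal Ig$ on $\R^q$ by
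\[
\mathcal Ig(y)=\frac{g(p(y))}{\varphi(y)}\quad(s=1),\qquad
\mathcal Ig(y)=\frac{\Gamma(q/2)}2\,e^{z}\int_z^\infty t^{-q/2}g(\tilde p(t))\,dt\quad(s=2),
\]
where $z=|y|^2/2$ and $\tilde p(z)=p(y)$. The map $\mathcal I$ is linear and preserves positivity. For $s=1$ it gives the solutions of Stein's equation \cite{St}. Put $u_l=\mathcal I[\sin(\pi l\,\cdot)/(\pi l)]$ and
\[
\cL\psi=P(\delta)\big(S^{-1/2}\psi\big)\quad(s=1),\qquad
\cL\psi=\sum_{i,j}P_i(\delta)P_j(\delta)\big((S^{-1})_{ij}\psi\big)\quad(s=2).
\]
The corrected kernel is
\begin{equation}\label{e3}
f(x,v)=1+2\sum_{l\ge1}\cos(\pi lv)\,\cL\big(\rho^l\,u_l(r)\big)(x),\qquad x\in\R^k,\ v\in[0,1].
\end{equation}

\begin{prop}\label{p2}
There is $c=c(k,q,m)>0$ such that, for every non-affine system, $f$ is smooth and
\begin{equation}\label{e4}
|f(x,v)-K_\rho(p(r),v)|\le h^2/4 .
\end{equation}
In particular, $f(x,\cdot)$ is a probability density which is bounded below by $h(x)/4$.
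\end{prop}

Two lemmas are needed for the proof. For $u$ on $\R^q$, write $\|u\|=\max_{|b|\le2m}\sup_y\br y^{s+|b|}|\partial^bu(y)|$.

\begin{lem}\label{l1}
We have $\cL_0u_l=\cos(\pi lp)$, and $|\partial^bu_l(y)|\le Cl^{2|b|}\br y^{-s-|b|}$ for every $b$. Hence $\|u_l\|\le Cl^{4m}$.
\end{lem}

\begin{pf}
For $s=1$ we have $\cL_0u=-\varphi^{-1}(\varphi u)'$. For $s=2$ and $u$ a function of $z$, we have $\cL_0u=2e^zz^{1-q/2}(z^{q/2}(e^{-z}u)')'$. In both cases $\cL_0\mathcal Ig=g'(p)$, which is the first assertion.

Put $w=\cos(\pi lp)=T_l(\cos\pi p)$, where $T_l$ is the Chebyshev polynomial. By Markov's inequality, $|T_l^{(j)}|\le l^{2j}$ on $[-1,1]$. The function $\cos\pi p$ is smooth in $y$ if $s=1$. It is smooth in $z\ge0$ if $s=2$, because it is an entire function of $(1-p)^2$, which is $z^q$ times an entire function of $z$. Its derivatives decrease rapidly. So, in the relevant variable, $|w^{(j)}(t)|\le Cl^{2j}\br t^{-j}$.

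If $s=1$ and $y\ge1$, then $u_l(y)=\int_0^\infty w(y+t)e^{-yt-t^2/2}dt$, and differentiation under the integral gives the bound. The range $y\le-1$ follows from $u_l(-y)=\pm u_l(y)$, and the range $|y|\le1$ from the definition.

If $s=2$, then
\[
u_l=\frac12\int_0^\infty\!\!\int_0^\infty\frac{(z+t+t')^{q/2-1}}{(z+t)^{q/2}}\,w(z+t+t')\,e^{-t-t'}dt\,dt',
\qquad
(e^{-z}u_l)'=\frac12\int_0^1t^{q/2-1}e^{-tz}w(tz)\,dt .
\]
The first formula for $z\ge1$ and the second for $z\le1$ give $|d^ju_l/dz^j|\le Cl^{2j}(1+z)^{-1-j}$. Substituting $z=|y|^2/2$ finishes the proof. \qed
\end{pf}

\begin{lem}\label{l2}
Let $u$ be smooth, and radial if $s=2$. Let $\psi$ be smooth on $\R^k$, and put $\psi_*=\max_{1\le|b|\le2m}|\partial^b\psi|$. Then at every point
\begin{equation}\label{e5}
\big|\cL(\psi\,u(r))-\psi\,(\cL_0u)(r)\big|\le C\|u\|\,\big(|\psi|\kappa+\psi_*\big).
\end{equation}
Moreover $|\partial^b\lambda|\le C$ for $|b|\ge1$.
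\end{lem}

\begin{pf}
Fix $x_0$. Replacing $P$ by $AP$, with $A$ a constant positive definite matrix, changes none of $\cL$, $\varepsilon$, $|r|$, nor $r$ if $s=1$. We may therefore assume $S(x_0)=I$. All estimates below are at $x_0$.

We have $H=r$, and the Jacobian $J$ of $H$ satisfies $JJ^T=I-N$ with $\|N\|\le\varepsilon^2$. The derivatives of $H$ of order at least two are $O(\varepsilon)$. A derivative of $S$ of positive order is a sum of products of two derivatives of $H$, one of order at least one and the other of order at least two. It is therefore $O(\varepsilon)$, and so are the derivatives of positive order of $S^{-1}$ and $S^{-1/2}$. Consequently the derivatives of $\varepsilon^2$ are $O(\varepsilon^2)$, and those of $\br r^2=1+H^TS^{-1}H$ are $O(\br r^2)$. Those of $\kappa^{-2}$ are then $O(\kappa^{-2})$, which proves the assertion on $\lambda$.

Let $\ell(x)=H(x_0)+J(x-x_0)$. The derivatives of $r$ and of $\ell$ are $O(\br r)$, and they differ by $O(\varepsilon\br r)$. By the chain rule, the derivatives of $u(r)$ and of $u(\ell)$ of order at most $2m$ are $O(\|u\|\br r^{-s})$, and they differ by $O(\varepsilon\|u\|\br r^{-s})$. Thus the matrix function
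\[
D=\psi\,u(r)\,S^{-s/2}-\psi(x_0)\,u(\ell)\,I
\]
vanishes at $x_0$, and its derivatives of orders $1,\dots,2m$ are $O\big(\|u\|\br r^{-s}(|\psi|\varepsilon+\psi_*)\big)$.

Now consider the operator $P(\delta)$ if $s=1$, or $P_i(\delta)P_j(\delta)$ if $s=2$. By (\ref{e1}), its coefficients are sums of products of $s$ derivatives of $H$. The only product with no differentiated factor belongs to the coefficient of order zero. Hence the coefficients of positive order are $O(\br r^{s-1})$, and every coefficient changes by $O(\varepsilon\br r^{s-1})$ when $H$ is replaced by $\ell$. We first drop $D$ and then replace $H$ by $\ell$. Up to an error bounded by the right-hand side of (\ref{e5}), $\cL(\psi u(r))$ becomes $\psi(x_0)\,\ell(\delta)[u(\ell)]$ if $s=1$, and $\psi(x_0)\sum_i\ell_i(\delta)^2[u(\ell)]$ if $s=2$.

On functions of $y=\ell(x)$, the operator $\ell_i(\delta)$ acts as $y_i-\sum_j(I-N)_{ij}\partial/\partial y_j$. Dropping $N$ gives $\psi\,(\cL_0u)(r)$, at the cost of a further error $O(|\psi|\,\|u\|\,\varepsilon^2\br r^{-2})$. Since $\kappa\le\sqrt q$, this proves (\ref{e5}). \qed
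\end{pf}

\noindent\textit{Proof of Proposition \ref{p2}.}
By Lemma \ref{l1}, the series (\ref{e3}) and all its derivatives converge locally uniformly. By (\ref{e2}) and Lemma \ref{l2}, we have $\rho\le c\lambda$ and $|\partial^b\rho|\le Cc\,h^{6m+3}$ for $|b|\ge1$. Hence $(\rho^l)_*\le Cc\,h^{6m+3}\,l^{2m}\rho^{(l-2m)_+}$. Applying (\ref{e5}) with $\psi=\rho^l$ and summing over $l$, we get
\[
|f-K_\rho(p(r),\cdot)|\le C\kappa\sum_ll^{4m}\rho^l+Cc\,h^{6m+3}\sum_ll^{6m}\rho^{(l-2m)_+}
\le Cc\,\kappa\lambda\,h^{-4m-1}+Cc\,h^2 .
\]
Now $h^{-4m-3}\le1+\lambda$, and $\kappa\lambda(1+\lambda)$ is bounded for $0<\kappa\le\sqrt q$. The right-hand side is thus at most $Cc\,h^2$, and (\ref{e4}) holds when $c$ is small enough. The last assertion follows from $K_\rho\ge h/2$ and $\int_0^1f\,dv=1$. \qed
\bigskip

We fix this $c$ and define $V_P(x,u)$ as the $u$-quantile of $f(x,\cdot)$. The corrected p-value is
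\[
V=V_P(X,U),
\]
where $U$ is uniform on $(0,1)$ and independent of $X$.

\section{Exact distribution and power of the corrected p-value}

Let $J_P$ be the Jacobian of $P$, and let $W_P=(J_PJ_P^T)^{-1/2}P$ where this is defined. The Wald p-value is $p(W_P(X))$.

\begin{thm}\label{t1}
Let $X\sim N(\mu,I_k)$, let $P$ be any system, and let $s\in\{1,2\}$, with $q=1$ if $s=1$.\\
(a) For every $\mu\in\R^k$ and $0<v<1$, the number $\PP_\mu(V\le v)-v$ has the sign of $\Pi(\mu)$. In particular, $V$ is exactly uniform whenever $P(\mu)=0$.\\
Now let $(P,\mu)$ run through a sequence with $k,q,m$ fixed.\\
(b) If $|r_P(\mu)|\to\infty$, then $V-1_{\{\Pi(\mu)<0\}}\to0$ in probability.\\
(c) If $\varepsilon_P(\mu)\to0$, then $V-p(W_P(X))\to0$ in probability. If in addition $r_P(\mu)\to r_*$, then $V$ converges in law to $p(r_*+Z)$, where $Z\sim N(0,I_q)$.
\end{thm}

The limit statements rest on the following lemma, which is used again in Section 6. Convergence of polynomials means convergence of their coefficients.

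\begin{lem}\label{l3}
(i) $V_P(x,u)=V_{AP(x+\cdot)}(0,u)$ for every positive definite $A$.\\
(ii) $V_Q(0,u)$ is a continuous function of the system $Q$ and of $u\in(0,1)$.\\
(iii) Suppose that $Q_j-Q_j(0)$ converges to a system $Q_*$ and that $u_j\to u\in(0,1)$. If $|Q_j(0)|\to\infty$, then $V_{Q_j}(0,u_j)-1_{\{s=1,\,Q_j(0)<0\}}\to0$. If $Q_*$ is linear, then $V_{Q_j}(0,u_j)-p(W_{Q_j}(0))\to0$.
\end{lem}

\begin{pf}
Invariance under $A$ was noted in the proof of Lemma \ref{l2}, and equivariance under translation follows from the first identity in (\ref{e1}). This gives (i). By (\ref{e4}) and the description of $K_\rho$,
\begin{equation}\label{e6}
V_Q(0,u)-p(r(0))\to0\quad\text{as }\kappa(0)\to0,
\end{equation}
uniformly in $Q$ and locally uniformly in $u\in(0,1)$. This proves (ii) at affine systems. At the other systems, $f(0,v)$ is positive and jointly continuous in $(Q,v)$, so its quantiles are continuous.

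In (iii), $S(0)$ has a positive definite limit $S_*$, and $H(0)-Q_j(0)$ is bounded. If $|Q_j(0)|\to\infty$, then $|r(0)|\to\infty$ and $\kappa(0)\to0$, so (\ref{e6}) applies. If $Q_*$ is linear, then $\varepsilon(0)\to0$, so (\ref{e6}) applies again. In this case both $r(0)$ and $W_{Q_j}(0)$ are of the form $(S_*^{-1/2}+o(1))(Q_j(0)+o(1))$. Their images under $p$ differ by $o(1)$, both along subsequences where $Q_j(0)$ is bounded and along those where it diverges. \qed
\end{pf}

\noindent\textit{Proof of Theorem \ref{t1}.}
(a) The affine case is classical, since then $r(X)\sim N(r(\mu),I_q)$. Otherwise put $\omega_\mu=P(\mu)S^{-1/2}$ if $s=1$, and $\omega_\mu=P(\mu)^TS^{-1}P(\mu)$ if $s=2$. This function of $x$ has everywhere the sign of $\Pi(\mu)$.

By Taylor's formula, $S(0)\le C\br x^{2m}S(x)$ as quadratic forms, so $S^{-1}$ has polynomial growth. So has $1/h$, because $\nabla\lambda$ is bounded. We may therefore integrate (\ref{e3}) term by term and apply (\ref{e1}). This gives
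\begin{equation}\label{e7}
\PP_\mu(V\le v)-v=\E_\mu[\omega_\mu\Psi_v],\qquad
\Psi_v=2\sum_{l\ge1}\rho^l\,\frac{\sin\pi lv}{\pi l}\,u_l(r).
\end{equation}
For a fixed value of $\rho$, we have $\Psi_v=(\mathcal Ig)(r)$ with
\[
g(t)=2\sum_l\rho^l\,\frac{\sin(\pi lt)\sin(\pi lv)}{(\pi l)^2}=B(|t-v|)-B(\Lambda(t+v)),
\qquad B(y)=\sum_l\rho^l\,\frac{\cos\pi ly}{(\pi l)^2}.
\]
For $0\le y\le1$,
\[
-B'(y)=\frac1\pi\int_0^\rho\frac{\sin\pi y}{|1-\tau e^{i\pi y}|^2}\,d\tau\ge\frac{\rho\sin\pi y}{4\pi}.
\]
As $|t-v|\le\Lambda(t+v)$, integration gives $g(t)\ge\rho\sin(\pi t)\sin(\pi v)/(2\pi^2)$. By the positivity of $\mathcal I$,
\begin{equation}\label{e8}
\Psi_v\ge\frac{\rho\sin\pi v}{2\pi}\,u_1(r)\ge\frac\rho\pi\,\min(v,1-v)\,u_1(r)>0 .
\end{equation}
Together with (\ref{e7}), this proves (a).

(b) and (c). By Lemma \ref{l3}(i), we may replace $P$ by $S_P(\mu)^{-1/2}P(\mu+\cdot)$ and take $X\sim N(0,I_k)$. Then $S_P(0)=I$, and $P(0)$ is the original $r_P(\mu)$. Every subsequence has a further one along which $P-P(0)$ converges to a polynomial $P_*$ with $S_{P_*}(0)=I$, so that $P_*$ is a system. Apply Lemma \ref{l3}(iii) to $Q_j=P(X+\cdot)$, for fixed $X$ and $U$. Since $Q_j(0)-P(0)$ is bounded, we get (b). In case (c), $P_*(x)=Jx$ with $JJ^T=I$, and the two assertions follow from parts (iii) and (ii) of the lemma. \qed

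\begin{rmk}
For $s=1$, the statistic $T=\Phi^{-1}(1-V)$ is exactly $N(0,1)$ on $\{P=0\}$. It is stochastically larger on $\{P>0\}$ and smaller on $\{P<0\}$. Under (c) with $r_*>0$, the one-sided test of level $\alpha$ has limiting power $\Phi(r_*-\Phi^{-1}(1-\alpha))$. No test of level $\alpha$ does better, by the Neyman-Pearson lemma, since there are null points at distance $r_*+o(1)$ from $\mu$.
\end{rmk}

We now determine how far the power of a similar test can reach. Let $\cV$ be a nonempty proper algebraic subset of $\R^k$. Let $\cV_\CC$ be its Zariski closure, that is, the smallest algebraic subset of $\CC^k$ containing it, and put
\[
d_\CC(\mu)=\min\{|z-\mu|:z\in\cV_\CC\}.
\]

\begin{thm}\label{t2}
Let $X\sim N(\mu,I_k)$ and $0<\alpha<1$.\\
(a) If a possibly randomized test has power function $\beta$ equal to $\alpha$ on $\cV$, then for all $\mu\in\R^k$
\begin{equation}\label{e9}
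(\beta(\mu)-\alpha)^2\le\beta(\mu)\,(1-\beta(\mu))\,\big(e^{d_\CC(\mu)^2}-1\big).
\end{equation}
(b) There is a system with real zero set $\cV$ for which, with $s=2$, the power of the test $V\le\alpha$ tends to one as $d_\CC(\mu)\to\infty$.\\
Consequently, some similar test has power tending to one along a sequence $\mu_j$ if and only if $d_\CC(\mu_j)\to\infty$, and one test serves for all these sequences.
\end{thm}

We use the following standard facts on an irreducible complex variety \cite{Mu}. Its nonsingular points form a connected dense subset. Its image under a linear or central projection has the same closure in the usual and Zariski topologies, and this closure is irreducible, of no larger dimension and no larger degree. If the variety is proper and has degree $D$, it lies in a hypersurface of degree at most $D$.

\begin{lem}\label{l4}
Let $\mathcal W$ be a proper irreducible subvariety of $\CC^k$, of degree at most $D$ and at distance $d>0$ from the origin. There is a polynomial of degree at most $D$ which vanishes on $\mathcal W$ and has no zero with $|z|<c_1d$, where $c_1>0$ depends only on $k$ and $D$.
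\end{lem}

\begin{pf}
We use induction on $k$. If $\mathcal W$ is a hypersurface, as it is for $k=1$, take its equation. Otherwise $\dim\mathcal W\le k-2$, so the directions of the points of $\mathcal W$ lie in a proper subvariety of the projective space of dimension $k-1$. Hence a nonzero homogeneous polynomial $Q$ of degree at most $D$ vanishes on $\mathcal W$.

Let $e$ maximize $|Q|$ on the unit sphere, and normalize so that $|Q(e)|=1$. On the unit ball, $Q$ has a Lipschitz constant depending only on $k$ and $D$. Thus, for $z\in\mathcal W$, the point $z/|z|$ stays at a fixed distance from all the unit vectors of $\CC e$, and $\operatorname{dist}(z,\CC e)\ge c_2|z|\ge c_2d$. The closure of the orthogonal projection of $\mathcal W$ on $e^\perp$ is therefore a proper subvariety at distance at least $c_2d$ from the origin. Apply the induction hypothesis to it and compose with the projection. \qed
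\end{pf}

\noindent\textit{Proof of Theorem \ref{t2}.}
(a) We combine analytic continuation, as in \cite{Li}, with the argument of Chapman and Robbins \cite{CR} at a complex parameter. If $\phi$ is the test function, then $\beta(z)=\int\phi(x)e^{z\cdot x-z\cdot z/2}\varphi(x)\,dx$ is entire, the dot product being bilinear.

Each irreducible component $\mathcal W$ of $\cV_\CC$ is the Zariski closure of its real points, and these belong to $\cV$. So $\mathcal W$ has real equations and a nonsingular real point. Near this point it is the graph of a holomorphic map which is real for real arguments. Hence $\beta=\alpha$ on an open piece of $\mathcal W$, and by connectedness and density on all of $\mathcal W$.

Let $\mu+w\in\cV_\CC$ with $|w|=d_\CC(\mu)$, and put $L=\exp(w\cdot(X-\mu)-w\cdot w/2)$. Then $\E_\mu L=1$, $\E_\mu|L|^2=e^{|w|^2}$, and
\[
\alpha-\beta(\mu)=\E_\mu[(\phi-\beta(\mu))(L-1)].
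\]
The Cauchy-Schwarz inequality gives (\ref{e9}).

(b) Take $m$ at least twice the sum of the degrees of the components of $\cV_\CC$, and so large that $\cV$ has equations of degree at most $m$. Let $P$ be a basis of the real polynomials of degree at most $m$ which vanish on $\cV$. It is a system, because $\cV$ is nonempty. Given $\mu\notin\cV$, apply Lemma \ref{l4} to each component, with origin $\mu$. Let $Q$ be the product of the resulting polynomials and of those with conjugate coefficients. Then $Q$ is a real combination of the $P_i$, and it has no complex zero within distance $c_1d_\CC(\mu)$ of $\mu$. Proposition \ref{p1}(iii) and Theorem \ref{t1}(b) conclude the proof. \qed

\begin{rmk}\label{r2}
Let $\cV$ be the zero set of one polynomial $P$ whose irreducible factors all change sign. By the sign changing criterion \cite[Theorem 4.5.1]{BCR}, $\cV_\CC$ is the whole complex zero set of $P$. By Proposition \ref{p1}(iii), $P$ itself then serves in (b), so one p-value has both the optimal range of consistency and property (c) of Theorem \ref{t1}. For general $\cV$ the system in (b) may have more equations than the codimension, and we do not claim agreement with a Wald test for it.
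\end{rmk}

\section{A continuous p-value without randomization}

Dvoretzky, Wald and Wolfowitz \cite{DWW} showed that randomization can be eliminated for finitely many atomless distributions. Here the null hypothesis is in general infinite, and we ask for a continuous statistic.

\begin{thm}\label{t3}
Fix $P$ and $s$ as in Theorem \ref{t1}, and let $0<\eta<1$. There is a continuous function $V^*:\R^k\to[0,1]$ such that, for all $\mu\in\R^k$ and $0<v<1$,
\[
\big|\PP_\mu(V^*(X)\le v)-\PP_\mu(V\le v)\big|\le\eta\,\min\big\{|\PP_\mu(V\le v)-v|,\ e^{-|\mu|}\big\}.
\]
In particular, $V^*(X)$ satisfies Theorem \ref{t1}(a), and it has the same limit laws as $V$ when $|\mu|\to\infty$.
\end{thm}

The proof replaces randomness by faster and faster oscillations, in the spirit of Nash \cite{Na}. Each oscillation creates a small error in the null distribution. The next lemma corrects this error further out, where the p-value is still fully randomized. Write $M=\Pi(-\partial)$, let $n_0\ge1$ be its order, and fix $b\in\R^k$ at which the principal part of $\Pi$ does not vanish.

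\begin{lem}\label{l5}
Let $e(x,\tau,v)$ be smooth on $\R^k\times\R\times[0,1]$ and zero for $|x|\ge R$. Suppose that it is $2$-periodic with mean zero in $\tau$, and has integral zero in $v$. Put $e_t(x,v)=e(x,t\,b\cdot x,v)$. There are smooth functions $w_t(x,v)$, zero for $|x|\ge R+2$ and with integral zero in $v$, such that $Mw_t-e_t$ vanishes for $|x|\le R+1$, and both $w_t$ and $Mw_t-e_t$ tend to zero uniformly as $t\to\infty$.
\end{lem}

\begin{pf}
By the Malgrange-Ehrenpreis theorem \cite[Theorem 7.3.10]{Ho}, there is a distribution $E$ such that $ME$ is the Dirac mass at the origin. Let $\chi$ be smooth, equal to $1$ for $|x|\le R+1$ and to $0$ for $|x|\ge R+2$. Put $w_t=\chi\,(E*e_t)$, with convolution in $x$. Then $Mw_t-e_t=[M,\chi](E*e_t)$. It remains to show that $E*e_t\to0$ uniformly for $|x|\le R+2$, and with its derivatives up to order $n_0$ for $R+1\le|x|\le R+2$.

On functions $a(x,t\,b\cdot x,v)$, the operator $M$ acts through $\Pi(-\partial_x-tb\,\partial_\tau)=\sum_{j=0}^{n_0}t^{n_0-j}M_j$. Here $M_0$ is a nonzero multiple of $\partial_\tau^{n_0}$, so it is invertible on periodic functions of mean zero. The $M_j$ and $M_0^{-1}$ preserve the mean zero property and the vanishing for $|x|\ge R$. Define $a_0=M_0^{-1}e$ and $a_i=-M_0^{-1}\sum_{1\le j\le\min(i,n_0)}M_ja_{i-j}$. For an integer $i_0$, put
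\[
g_t(x,v)=\sum_{i<i_0}t^{-n_0-i}a_i(x,t\,b\cdot x,v).
\]
Then $g_t\to0$ uniformly, $g_t$ vanishes for $|x|\ge R$, and the derivatives of order $j$ of $e_t-Mg_t$ are $O(t^{j-i_0})$. Now $E*e_t=g_t+E*(e_t-Mg_t)$, and $E$ has finite order on bounded sets. If $i_0$ is large enough, the last term tends to zero on $|x|\le R+2$, together with its derivatives up to order $n_0$. \qed
\end{pf}

\noindent\textit{Proof of Theorem \ref{t3}.}
There is nothing to prove if $P$ is affine. Otherwise choose a positive continuous function $\zeta\le\eta\,\pi^{-1}\rho\,u_1(r)\,\|S\|^{-s/2}$, where $\|S\|$ is the operator norm. We also require $|\Pi(\mu)|\,\E_\mu\zeta\le\eta e^{-|\mu|}$ for all $\mu$, which holds if $\zeta$ is below a small multiple of $e^{-|x|^2}$. Since $|\omega_\mu|\ge|\Pi(\mu)|\,\|S\|^{-s/2}$, it suffices by (\ref{e7}) and (\ref{e8}) to obtain
\begin{equation}\label{e10}
\big|\PP_\mu(V^*\le v)-\PP_\mu(V\le v)\big|\le\min(v,1-v)\,|\Pi(\mu)|\,\E_\mu\zeta .
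\end{equation}

Let $\psi\ge0$ be smooth, positive exactly on $(-1,1)$, with $\sum_{i\in\mathbb Z}\psi(\cdot+i)=1$. For $0<\sigma\le2$, put
\[
k_\sigma(\tau,y)=\sum_{i\in\mathbb Z}\sum_\pm\frac1\sigma\,\psi\Big(\frac{\pm y+2i-\tau}\sigma\Big),\qquad 0\le y\le1 .
\]
This is the density of $\Lambda(\tau+\sigma Y)$ when $Y$ has density $\psi$. Its support is the interval $\Lambda([\tau-\sigma,\tau+\sigma])$, its mean over a period in $\tau$ is $1$, and $k_2\equiv1$.

Starting from $f_0=f$, we construct smooth conditional densities $f_j(x,v)$ with the following properties.
\begin{enumerate}
\item The closed support $I_j(x)$ of $f_j(x,\cdot)$ is an interval whose endpoints are continuous in $x$. Moreover $f_j(x,v)>0$ for $|x|\ge3j+1$ and all $v\in[0,1]$.
\item For $j\ge1$, $I_j(x)\subset I_{j-1}(x)$, and $I_j(x)$ has length at most $1/j$ when $|x|\le3j$.
\item For $j\ge1$, $f_j-f_{j-1}=\Pi(\delta)\psi_j$, where $\psi_j(x,v)$ is smooth, has compact support in $x$ and integral zero in $v$, and satisfies $|\psi_j|\le2^{-j}\zeta$.
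\end{enumerate}
Suppose that $f_{j-1}$ is given, and let $G(x,\cdot)$ be its distribution function. The map $(x,v)\mapsto(x,G(x,v))$ is a continuous proper bijection from $\{(x,v):v\in I_{j-1}(x)\}$ onto $\R^k\times[0,1]$. The quantile function $G^{-1}(x,y)$ is therefore jointly continuous.

Put $R=3j+1$. Choose a smooth function $\sigma(x)\in(0,2]$ which equals $2$ for $|x|\ge R$. Take it so small on $|x|\le3j$ that the intervals $G^{-1}(x,\Lambda([\tau-\sigma,\tau+\sigma]))$ have length at most $1/j$ there, for all $\tau$. Apply Lemma \ref{l5} to
\[
e(x,\tau,v)=\varphi(x)\,f_{j-1}(x,v)\,\big[k_{\sigma(x)}(\tau,G(x,v))-1\big],
\]
and set $\psi_j=w_t/\varphi$ and $f_j=f_{j-1}+Mw_t/\varphi$. Property 3 holds for large $t$.

For $|x|\le R+1$ we have $f_j=f_{j-1}\,k_\sigma(t\,b\cdot x,G)$. This is the image of the density $k_\sigma(t\,b\cdot x,\cdot)$ under $G^{-1}(x,\cdot)$, and it equals $f_{j-1}$ when $|x|\ge R$. For $R+1\le|x|\le R+2$, $f_j$ tends uniformly to the positive function $f_{j-1}$, so it is positive for large $t$. Further out, $f_j=f_{j-1}$. Hence, for every $x$, $I_j(x)$ is the interval $G^{-1}(x,\Lambda([\tau-\sigma,\tau+\sigma]))$ with $\tau=t\,b\cdot x$. Properties 1 and 2 follow.

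The intervals $I_j(x)$ decrease to a point $V^*(x)$, and their endpoints converge locally uniformly. So $V^*$ is continuous. Let $V_j$ have conditional density $f_j(X,\cdot)$. Then $V_j\to V^*(X)$ in law under every $\mu$. By property 3 and the integration by parts in (\ref{e1}),
\[
\big|\PP_\mu(V_j\le v)-\PP_\mu(V_{j-1}\le v)\big|=\Big|\Pi(\mu)\,\E_\mu\int_0^v\psi_j(X,y)\,dy\Big|
\le2^{-j}\min(v,1-v)\,|\Pi(\mu)|\,\E_\mu\zeta .
\]
Summing over $j$ gives (\ref{e10}) at the continuity points of the law of $V^*$. By right continuity it holds for all $v\in(0,1)$. \qed

\section{Applications to goodness-of-fit and model selection}

Let $Y_1,\dots,Y_n$ be iid vectors in $\R^k$ computed from the observations, for instance their cell indicators. Denote by $\nu=\nu(F)$ and $\Sigma=\Sigma(F)$ their mean and covariance, and by $\bar Y$ and $\hat\Sigma$ the sample versions. The distribution $F$ ranges over a class $\mathcal F$. We consider a function $g=(g_1,\dots,g_q)^T$ and assume:\\
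$(J_1)$ For $F\in\mathcal F$, the mean $\nu$ lies in a fixed compact set $\mathcal K$, the eigenvalues of $\Sigma$ are bounded away from zero, and $\E|Y_1|^3$ is bounded.\\
$(J_2)$ $g$ is real analytic on a connected open set $\mathcal O\supset\mathcal K$, and $1,g_1,\dots,g_q$ are linearly independent.

Nothing is assumed about the rank of the Jacobian $J_g$. Fix $m$ such that $\sum_{1\le|a|\le m}\partial^ag\,(\partial^ag)^T$ is positive definite on $\mathcal K$. Such an $m$ exists near each point by $(J_2)$, and then on $\mathcal K$ by compactness.

Let $\hat P_n$ and $P_n$ be the Taylor polynomials of degree $m$ at $y=0$ of
\[
g\big(\bar Y+n^{-1/2}\hat\Sigma^{1/2}y\big)\qquad\text{and}\qquad g_n(y)=g\big(\nu+n^{-1/2}\Sigma^{1/2}y\big),
\]
respectively, and put $r_n=r_{P_n}(0)$. With $\bar Y^{(1)}$ the first coordinate of $\bar Y$, our p-value is
\begin{equation}\label{e11}
V_n=V_{\hat P_n}(0,U_n),\qquad U_n=\Lambda\big(n^{3/4}\,\bar Y^{(1)}\big).
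\end{equation}
We set $V_n=1/2$ if $\bar Y\notin\mathcal O$ or if $\hat P_n$ is not a system. Thus $V_n$ depends only on $\bar Y$ and $\hat\Sigma$. The fine digits of $\bar Y$ play the role of $U$, and Theorem \ref{t3} is not used here.

\subsection{Goodness-of-fit test}

We first test the fit of the model defined by the equations $g(\nu)=0$. Put $\Xi=J_g(\nu)\Sigma J_g(\nu)^T$, let $\hat\Xi$ be its sample version, and let $W_n=\sqrt n\,\hat\Xi^{-1/2}g(\bar Y)$.

\begin{thm}\label{t4}
Assume $(J_1)$ and $(J_2)$. Let $s\in\{1,2\}$, with $q=1$ if $s=1$, and let $0<v<1$. The following statements hold along every sequence $F=F_n\in\mathcal F$.\\
(a) If $g(\nu)=0$, then $V_n$ converges in law to the uniform distribution. If $s=1$ and $g(\nu)\le0$, then $\limsup\PP(V_n\le v)\le v$.\\
(b) Suppose that $s=2$, or that $s=1$ and $g(\nu)\ge0$. Then $\liminf\PP(V_n\le v)\ge v$. The inequality is strict if $\liminf|r_n|>0$, and $\PP(V_n\le v)\to1$ if $|r_n|\to\infty$.\\
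(c) If the smallest eigenvalue of $n\Xi$ tends to infinity, then $V_n-p(W_n)\to0$ in probability.\\
For $s=1$, (a) and (b) also hold with $(V_n,g)$ replaced by $(1-V_n,-g)$.
\end{thm}

\begin{pf}
Put $Z_n=\sqrt n\,\Sigma^{-1/2}(\bar Y-\nu)$. By $(J_1)$, $Z_n$ converges in law to $Z\sim N(0,I_k)$, and $M_n=\Sigma^{-1/2}\hat\Sigma^{1/2}\to I$ in probability. Also by $(J_1)$, $|\E e^{iw\cdot Y_1}|\le1-c_3|w|^2$ for small $|w|$, uniformly in $F$. Take $w=n^{-1/2}\Sigma^{-1/2}t+\pi l\,n^{-1/4}e_1$, where $e_1$ is the first basis vector. We get
\[
\E\exp\big(it\cdot Z_n+i\pi l\,n^{3/4}\bar Y^{(1)}\big)\to0
\]
for every $t\in\R^k$ and every integer $l\ne0$. Hence $(Z_n,U_n)$ converges in law to $(Z,U)$, with $U$ uniform and independent of $Z$.

Let $A_n=S_{P_n}(0)^{-1/2}$. By the choice of $m$, $\|A_n\|=O(n^{m/2})$. The derivatives of $g_n$ of order $m+1$ are $O(n^{-(m+1)/2})$ on bounded sets. Therefore $A_n(g_n-P_n)\to0$ on bounded sets, together with its derivatives up to order $m$. The nonconstant coefficients of $A_nP_n$ are bounded, and $\hat P_n$ is the Taylor polynomial of $y\mapsto g_n(Z_n+M_ny)$. It follows that, coefficient by coefficient,
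\begin{equation}\label{e12}
A_n\hat P_n=A_nP_n(Z_n+\cdot)+o_p(1).
\end{equation}
Note that $A_nP_n(0)=r_n$. Passing to a subsequence, we may assume that $A_nP_n-r_n$ converges to a system $P_*$, and that either $r_n\to r_*$ or $|r_n|\to\infty$. By Skorokhod's representation, we may treat the convergence of $Z_n$, $U_n$ and the remainder in (\ref{e12}) as almost sure.

If $r_n\to r_*$, then Lemma \ref{l3}(i) and (ii) give $V_n\to V_{r_*+P_*}(Z,U)$. This limit has a continuous distribution function, and Theorem \ref{t1}(a) applies to it with $\mu=0$ and $P(0)=r_*$. If $|r_n|\to\infty$, then Lemma \ref{l3}(iii) gives $V_n-1_{\{s=1,\,r_n<0\}}\to0$. These two cases prove (a), (b) and the last assertion.

Under the hypothesis of (c), we have $N_{P_n}(0)=O(n^{-2})$ and $S_{P_n}(0)\ge\Xi/n$. Hence $\varepsilon_{P_n}(0)\to0$, and $P_*$ is linear. Since $W_n=W_{\hat P_n}(0)$, and $p(W_Q)$ is unchanged when $Q$ is multiplied by $A_n$, Lemma \ref{l3}(iii) gives (c). \qed
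\end{pf}

For $s=2$, the upper $V_n$-quantile of the $\chi^2_q$ law is thus a statistic which is asymptotically $\chi^2_q$ uniformly on the model, whatever its singularities are. By contrast, the Wald statistic can diverge under the null hypothesis \cite{DRZ}.

\subsection{Model selection test based on the Kullback-Leibler divergence}

Take $s=q=1$ and $g=\Delta$. Condition $(J_2)$ then says that $\Delta$ is a nonconstant analytic function of $\nu$.

For data grouped in $k+1$ cells, as in \cite{Ng}, let $Y_i$ consist of the indicators of the first $k$ cells. Then $(J_1)$ holds when $\nu$ stays in a compact subset of the open simplex. Suppose that the cell probabilities of both models are positive analytic functions of parameters ranging over compact sets. Suppose also that, for each $\nu\in\mathcal O$, each model has a unique closest parameter, which is interior and has a nonsingular Hessian. Then $\Delta$ is analytic by the implicit function theorem. Differentiation shows that $\Xi$ is the variance $\xi^2$ of $\log(F_\gamma/F_\theta)$, so that $W_n=\sqrt n\,\hat\Delta/\hat\xi$ is Vuong's statistic. The same argument applies to two analytic exponential families and ungrouped data, with $Y_i$ a vector of statistics in which their log-likelihood ratio is affine. The models may be nested, overlapping or disjoint, and both may be misspecified.

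We propose the model selection statistic $T_n=\Phi^{-1}(1-V_n)$. With $z=\Phi^{-1}(1-\alpha/2)$, we choose $F_\gamma$ if $T_n>z$, choose $F_\theta$ if $T_n<-z$, and make no choice otherwise.

\begin{thm}\label{t5}
Assume $(J_1)$, and let $\Delta$ be a nonconstant analytic function of $\nu$ on a connected open neighbourhood of $\mathcal K$. Let $0<\alpha<1$.\\
(a) We have
\[
\sup_{F\in\mathcal F,\ \Delta=0}\ \sup_t\,\big|\PP_F(T_n\le t)-\Phi(t)\big|\to0 .
\]
(b) Uniformly over $F\in\mathcal F$ with $\Delta\ne0$, the worse model is chosen with probability at most $\alpha/2+o(1)$, and the better one with probability at least $\alpha/2-o(1)$.\\
(c) Along a sequence in $\mathcal F$, put $\tau_n=|\Delta|/(\xi n^{-1/2}+n^{-1})$. If $\liminf\tau_n>0$, the probability of choosing the better model has lower limit strictly larger than $\alpha/2$. If $\tau_n\to\infty$, it tends to one.\\
(d) The strict inequality in (c) also holds if $\nu=\nu_0+b/\sqrt n$, where $\Delta(\nu_0)=0$ and the first nonzero homogeneous term of the Taylor series of $\Delta$ at $\nu_0$ does not vanish at $b$.\\
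(e) If $n\xi^2\to\infty$, then $\Phi(T_n)-\Phi(\sqrt n\,\hat\Delta/\hat\xi)\to0$ in probability.
\end{thm}

\begin{pf}
Theorem \ref{t4} holds along every sequence. This gives (b) and (e), and also (a) by P\'olya's theorem. We have $r_n=\Delta/S_{P_n}(0)^{1/2}$ and $S_{P_n}(0)=\xi^2/n+O(n^{-2})$. So $|r_n|$ is at least a constant multiple of $\tau_n$, which gives (c). In (d), let $j$ be the degree of the first nonzero term. Then $|\Delta|$ is of exact order $n^{-j/2}$, and every coefficient of $P_n$ is $O(n^{-j/2})$. Hence $\liminf|r_n|>0$. \qed
\end{pf}

\section{Examples}

\subsection{Two linear models}

Let $X\sim N(\mu,I_k)$, and let the two models state that the mean lies in two distinct subspaces, with orthogonal projections $R_1$ and $R_2$. Then $\Delta=\frac12\mu^T(R_2-R_1)\mu$. Theorems \ref{t1} and \ref{t3} give a continuous nonrandomized p-value for $\Delta=0$ which is exact and strictly unbiased in finite samples.

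The price of exactness is already visible for $k=3$. Let the first model have one regressor. Let the second have a regressor at a small angle $\vartheta$ to it, and another one orthogonal to both. In suitable orthonormal coordinates,
\[
2\Delta=\mu_1^2+(\mu_2^2-\mu_3^2)\sin\vartheta .
\]
This polynomial is irreducible and changes sign. Take $\mu=(0,t,0)$, with $t\to\infty$ and $t^2\sin\vartheta\to0$. Every real zero satisfies $|\mu_3|\ge|\mu_2|$, so it is at distance at least $t/\sqrt2$ from this point. The conservative test which compares the squared distance from $X$ to the null set with a $\chi^2_3$ quantile therefore has power tending to one. However, $(it\sqrt{\sin\vartheta},t,0)$ is a complex zero. By Remark \ref{r2} and (\ref{e9}), the power of \emph{every} similar test tends to its level.

The same happens for a fixed hypothesis. For $\mu_1^2\mu_2=1$ and $\mu=(0,-t)$, the real distance is at least $t$, while $d_\CC(\mu)\le t^{-1/2}$.

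\subsection{Two tangent models}

Compare the models $N((\theta,0),I_2)$ and $N((\gamma,\gamma^2),I_2)$ for bivariate data which satisfy $(J_1)$ and have mean $\nu$ near the origin. Here $\Delta$, the expected log-likelihood ratio, is half the difference of the squared distances from $\nu$ to the two curves. It is analytic near the origin, and $\Delta=\nu_1^2\nu_2+O(|\nu|^4)$. Both its gradient and its Hessian vanish at the origin. The statistic $T_n$ is nevertheless asymptotically standard normal, uniformly on the null hypothesis. By Theorem \ref{t5}(d), it has nontrivial power at $\nu=b/\sqrt n$ whenever $b_1b_2\ne0$, although $\Delta$ is then only of order $n^{-3/2}$.

\section{Conclusion}

For a Gaussian mean with known covariance, singularities do not prevent exact inference. Every algebraic hypothesis has a continuous, exact and strictly unbiased p-value, and the distance to the complex closure of the null set decides against which alternatives similar tests can be consistent. Under $(J_1)$ and $(J_2)$, the construction gives a Kullback-Leibler model selection statistic with a standard normal limit on the whole null hypothesis. It keeps power near the points where $\xi=0$ and loses none asymptotically away from them.

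Some limitations remain. The bandwidth (\ref{e2}) decreases only logarithmically, and we have not computed the constant $c$. The statistics $V^*$ and $V_n$ oscillate rapidly, so the objections of Perlman and Wu \cite{PW} to tests designed for unbiasedness are relevant to their practical use. Theorem \ref{t2} concerns exact similarity in the Gaussian model, and we do not claim its converse part for tests which are only asymptotically similar. It would be useful to optimize the correction (\ref{e3}) numerically, and to decide whether $V^*$ can be taken differentiable.

\end{document}
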